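# Sharp Limits of Multiscale Search in the Nonlinear Single-Variable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nonlinear Single-Variable Model the regression function is $F=f\circ\Pi_\gamma$, where $\Pi_\gamma$ is the closest-point coordinate on an unknown curve in $\mathbb R^d$. The estimator of Wu and Maggioni scans all of its response slices for every prediction, and they ask whether a multiscale data structure can avoid this. We determine exactly how much a search tree can save.

Let $\Lambda$ be the ratio of length to reach, and let the predictors lie within a fraction $c<1$ of the reach. We construct smooth, noiseless models with monotone links on which every search tree with near-linear size and short root-to-node descriptions either visits $\Lambda^{c^2/2-o(1)}$ nodes or has polynomially large risk, whatever the sample size. Conversely, for every curve, a tree of near-linear size reproduces the result of the scan after $\Lambda^{c^2/2+o(1)}$ steps and a bisection. The two bounds match along the whole trade-off between size and query time. The exponent reaches one when the radius is $\sqrt2$ times the reach. Beyond that radius, under the Orthogonal Vectors Conjecture, no algorithm with polynomial preprocessing is polynomially faster than a scan.

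## 1. Introduction

We observe $n$ independent pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, with
$$Y_i=F(X_i)+\zeta_i$$
and centered noise $\zeta_i$, and we wish to predict $F$ at new points. An estimator has three costs: the sample size, the construction time and the time per prediction. We study the third cost and its effect on the second.

In the Nonlinear Single-Variable Model (NSVM) of Wu and Maggioni (2024), $F=f\circ\Pi_\gamma$, where $\Pi_\gamma x$ is the arclength of the point of a curve $\gamma$ nearest to $x$. Their estimator, Significant Vector Regression (SVR), cuts the response range into $l$ intervals and computes a center and a tangent for each of the $H\le l$ well-populated slices. It assigns $x$ to the slice $\hat h(x)$ that minimizes an anisotropic distance, and then regresses in one dimension.

Finding $\hat h(x)$ by a scan takes $O(dH)$ operations, and assigning the training points takes $O(dnH)$. In their noiseless theorem $H$ is of order $n/\log^{3/2}n$, so the construction is almost quadratic. In their Section 2.4 they ask whether a multiscale data structure can reduce the cost of the scan.

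Since the slices are ordered along a curve, one might expect logarithmic query time. We show that this is correct below the scale of the reach and false above it. The obstruction is measured by the ratio of length to reach, which Wu and Maggioni call the regression complexity.

### 1.1 Search trees and contributions

We choose units so that $\gamma$ is a $C^2$ arc with reach at least $1$ and length at most $\Lambda$. The predictor is
$$X=\gamma(t)+W,\qquad W\perp\gamma'(t),\qquad \|W\|\le c<1 .$$
Our contributions are the following.

1. We construct models satisfying the hypotheses of Wu and Maggioni on which small search trees are either slow or inaccurate (Theorem 3).
2. We give a matching data structure for every curve (Theorem 4). It reduces the construction time of SVR to $O(d^4n^{1.172})$, uniformly in the length of the curve (Corollary 5).
3. We show that sublinear search ends at $\sqrt2$ times the reach, rather than at the reach (Theorem 6).

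**Definition 1 (Search trees).** A *dictionary* is a finite list of entries $e=(R_e,g_e)$, with Borel regions $R_e\subseteq\mathbb R^d$ and Borel predictors $g_e:\mathbb R^d\to\mathbb R$. A *search tree* is a rooted tree, with at most two children per node, in which each node $v$ carries an entry $(R_v,g_v)$. The root region is $\mathbb R^d$, and regions decrease along paths. A query $x$ visits $V(x)=\{v:x\in R_v\}$.

In an *ordered dictionary* the regions are replaced by total orders $\preceq_x$ on the entries, Borel in $x$. In an *ordered tree*, distinct nodes carry distinct entries and parents always precede their children. With budget $Q$, the set $V(x)$ consists of the first $\lfloor Q\rfloor$ nodes under $\preceq_x$.

In both cases the *risk* is $\mathbb E\min_{v\in V(X)}|g_v(X)-F(X)|^2$.

An entry stands for the bits stored between the root and a node, and the dictionary is the program that interprets them. Paths holding $B$ bits give $2^{O(B)}$ entries. The dictionary is fixed in advance, but the tree may depend arbitrarily on the data and even on the true model. Computation at a node is unrestricted, and an oracle selects the best visited prediction.

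After nodes of large degree are expanded into binary trees, the first type covers partition and spill trees, ball trees pruned at a fixed radius, and trees of locality-sensitive filters. The second type covers best-first search, since the order in which it opens two nodes depends only on their paths.

For $0<\beta<1$ and $u\ge0$, put
$$\alpha=\sqrt{1-\beta^2},\qquad q_\beta(u)=\bigl(\beta-\alpha\sqrt u\bigr)_+^2 .$$
We distinguish the *general case* from the *spherical case*, in which $W$ given $t$ is rotation invariant in the normal space. Each has its own value of $\beta$.

| case | $\beta^2=q_\beta(0)$ | smallest $1+u$ with $q_\beta(u)=0$ |
|---|---|---|
| general | $c^2/2$ | $2/(2-c^2)$ |
| spherical | $c^2/(2+c^2)$ | $1+c^2/2$ |

**Theorem 2 (Informal).** *Let $\log\Lambda\ll d\le\Lambda^{o(1)}$, and consider search trees with $\Lambda^{1+u+o(1)}$ nodes and $\Lambda^{o(1)}$ bits per path. In the worst case over the model, accurate prediction requires $\Lambda^{q_\beta(u)-o(1)}$ visited nodes, and $\Lambda^{q_\beta(u)+o(1)}$ suffice.*

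Thus, as the tube fills the reach, a near-linear tree needs query time $\sqrt\Lambda$, and logarithmic query time needs size $\Lambda^2$.

### 1.2 Related work

**Curve-projection models.** Kereta, Klock and Naumova (2021) studied an earlier version of the model. Wu and Maggioni (2026) extend it to manifolds, with a construction time quadratic in $n$. Saidi and Kuchibhotla (2026) weaken the assumptions on the predictor law. We know of no earlier lower bound on prediction time in these models.

**Search in low intrinsic dimension.** Navigating nets and cover trees (Krauthgamer and Lee, 2004; Beygelzimer, Kakade and Langford, 2006) have query time polynomial in a doubling or expansion constant. For our curves these constants are powers of $\Lambda$.

**High-dimensional near neighbors.** The closest work is Andoni, Laarhoven, Razenshteyn and Waingarten (2017). For $A$-approximate search they obtain the trade-off $q_\beta$ with $\alpha=1-A^{-2}$. The shape of this trade-off, the use of trees of Gaussian filters, and random points as hard instances all come from that line of work. Applied directly to our problem, their result has $A=(2-c)/c$, and its query exponent tends to $1$ as $c\to1$. Ours tends to $1/2$. We replace their cluster decomposition by a reweighting scheme inspired by stochastic localization (Eldan, 2013), combined with the packing bound of Rankin (1955).

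**Lower bounds for search.** The matching lower bound of Andoni et al. (2017) concerns regions fixed before the data are seen. Andoni and Razenshteyn (2016) allow data-dependent partitions whose entire description is short. In Definition 1 only each path is short, and the whole tree can store the data many times over. Isoperimetry is a standard tool here (Panigrahy, Talwar and Wieder, 2010). Bounds for other kinds of trees appear in Andoni, Croitoru and Pătraşcu (2008) and Bazzani and Dasgupta (2026).

## 2. A multiscale search for the Nonlinear Single-Variable Model

**Model assumptions.** Our data structure receives the sketch computed by SVR: a set $\mathcal H\subseteq\{1,\dots,l\}$, centers $\hat\mu_h$, unit vectors $\hat v_h$, and an arclength scale $w$. We assume that there are unknown parameters $t_h$, a constant $C_0\ge1$ and a small constant $\epsilon_0$ such that the following hold for $h,h'\in\mathcal H$.

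- **(S1)** $1/l\le w\le\epsilon_0/C_0$ and $\|\hat\mu_h-\gamma(t_h)\|\le\epsilon_0$.
- **(S2)** $|\langle\hat\mu_h-\gamma(t_h),\gamma'(t_h)\rangle|\le C_0w$ and, up to sign, $\|\hat v_h-\gamma'(t_h)\|\le C_0w$.
- **(S3)** $|t_h-t_{h'}|\le C_0w|h-h'|$ and $w|h-h'|\le C_0(|t_h-t_{h'}|+w)$.
- **(S4)** $|\Pi_\gamma x-t_{\hat h(x)}|\le C_0w$ on the support of $X$.

Appendix A.6 derives these from the estimates of Wu and Maggioni. Constants, including those in $O$, $\lesssim$ and $\asymp$, may depend on the fixed parameters of a statement, but not on $d$, $\Lambda$, $l$ or $n$.

A *block* is a dyadic interval $I$ of integers that meets $\mathcal H$ and satisfies $C_0w|I|\le\epsilon_0$. We fix a representative $h_I\in I\cap\mathcal H$. The longest blocks are the *top blocks*.

**Step 1:** list a few top blocks, one of which contains $\hat h(x)$.

**Step 2:** descend from these blocks by bisection.

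### 2.1 Searching above the scale of the reach

The centers $\hat\mu_{h_I}$ of the top blocks split into $O(1)$ sets with pairwise distances at least $2-2\epsilon_0$. After rescaling, Step 1 is therefore a search in a $2$-separated set $P$.

Put $\xi(p,o)=(p-o)/\max(\|p-o\|,1)$. Given weights $\pi_p>0$ and a step size $\eta$, call a point $o$ *balanced* if
$$\Bigl\|\sum_p\pi_p\,\xi(p,o)\Bigr\|\le\eta^2\sum_p\pi_p. \tag{1}$$
The tree repeatedly tilts the weights in a random direction, as seen from a balanced point. Balance keeps the total weight nearly constant. A point whose weight keeps growing must therefore eventually draw the balanced point close to itself.

> **Algorithm 1: Coarse search**
>
> **Input:** a set $P$ with $|P|\le N$, and parameters $\beta,u,r,\epsilon$. Set
> $$D=\lceil1/\epsilon\rceil,\quad T=\frac{\log N}{(1-4\epsilon)D},\quad M=\Bigl\lceil\frac{8T}{\epsilon\alpha^2}\Bigr\rceil,\quad \eta^2=\frac{2T}M,$$
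> $$\Delta=\lceil e^{(1+u+2\epsilon)T}\rceil,\qquad\kappa=\alpha+\beta\sqrt u .$$
>
> **0.** The root holds $P$, with all weights equal to $1$.
>
> **1.a** A node $v$ of depth less than $D$ that holds a nonempty set $P_v$ receives $\Delta$ independent children. For each child, start from the weights of $v$. For $j=1,\dots,M$, choose a balanced *center* $o_j$, draw $G_j\sim\mathcal N(0,I_d)$, and multiply every weight $\pi_p$ by $\exp\bigl(\eta\langle G_j,\xi(p,o_j)\rangle-\eta^2/2\bigr)$.
>
> **1.b** The child stores the pairs $(o_j,G_j)$. Its *candidates* are the points of $P_v$ within distance $r$ of some $o_j$. It inherits, with their new weights, the points whose weight grew by a factor of at least $e^{(1-\epsilon)T}$. The weighted sets are discarded after the construction.
>
> **2.** A query $x$ enters the root. From an entered node it enters every child with $\eta\sum_j\langle G_j,y_j\rangle\ge2(\kappa-\epsilon)T$, where $y_j=(x-o_j)/\|x-o_j\|$, or a fixed unit vector if $x=o_j$. It reports the candidates of all entered nodes.

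### 2.2 Searching below the scale of the reach

A block $I$ *passes* if
$$\|x-\hat\mu_{h_I}\|\le c+2\epsilon_0\qquad\text{and}\qquad|\langle x-\hat\mu_{h_I},\hat v_{h_I}\rangle|\le4C_0w|I| .$$
We test each reported top block once, and recursively test the halves of every block that passes. Among the passing singletons we minimize the slice distance of SVR, with its rule for ties.

### 2.3 Bounds on size and query time

Call a model *regular* if it has the following properties.

- The curve, the link and the density of $X$ on the tube are $C^\infty$.
- The arclength $t$ is uniform, $f'\asymp1$, $\|X\|\lesssim1$ and $\zeta=0$.
- Given $t$, the displacement $W$ is centered and isotropic in the normal space, with variance $\asymp1/d$ in each direction.

Such models satisfy the hypotheses of the noiseless theorem of Wu and Maggioni. On them SVR has risk at most $d^{O(1)}(\Lambda/n)^2\log^3n$ once $n/\log^{3/2}n\ge d^{O(1)}\Lambda$.

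**Theorem 3 (Lower bound).** *Fix $0<c<1$, one of the two cases, $u\ge0$ and $0\le q<q_\beta(u)$. There are $\epsilon,C>0$ such that, for $\Lambda\ge C$ and $C\log\Lambda\le d\le\Lambda^\epsilon$, there is a random regular model of that case with the following property. For every dictionary with at most $2^{\Lambda^\epsilon}$ entries, with probability at least $1-1/\Lambda$:*

*(a) Every search tree with at most $\Lambda^{1+u}$ nodes and $\mathbb E|V(X)|\le\Lambda^q$ has risk at least $\Lambda$.*

*(b) If the dictionary is ordered and $u<q_\beta(u)$, every ordered tree with at most $\Lambda^{1+u}$ nodes and budget $\Lambda^q$ has risk at least $\Lambda$.*

Random dictionaries independent of the model are covered by conditioning. The theorem already applies when $\Lambda$ is a large fixed power of $d$.

**Theorem 4 (Upper bound).** *Fix $0<c<1$, $u\ge0$, $\epsilon>0$ and $C_0$, and let $\epsilon_0$ be small enough. Assume (S1)–(S4), $\Lambda\geq 1$ and $0<\delta<1/2$. Steps 1 and 2 can be implemented with $O(l+\Lambda^{1+u+\epsilon}\log\frac1\delta)$ nodes, built in expected time $O(l+d^4\Lambda^{1+u+\epsilon}\log\frac1\delta)$, and with expected query time*
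$$O\Bigl(d\log l+d\,\Lambda^{q_\beta(u)+\epsilon}\log\tfrac1\delta\Bigr).$$
*In the general case, each $x$ in the support of $X$ receives the answer $\hat h(x)$ with probability at least $1-\delta$. In the spherical case the same holds for an independent query $X$, provided that $d\ge C\log(\Lambda/\delta)$.*

**Corollary 5 (Fast SVR).** *Fix $\epsilon>0$. Assume the hypotheses of the thin-slice or the noiseless theorem of Wu and Maggioni. Suppose that the arclength density is at least their threshold $c_\rho$ everywhere, that $\gamma$ has length $\Lambda\ge\pi$, and that $d$ exceeds a constant. Their risk bound remains valid when the scan is replaced by Theorem 4. Conditionally on an event of probability $1-O(1/n)$, the term $dnH$ in the construction time becomes $O(d^4n^{1.172})$ in expectation. It becomes $O(d^4n^{1+\epsilon})$ if $\Lambda\le n^{1-c^2/2}$.*

The Orthogonal Vectors Conjecture states that for each $\epsilon>0$ there is $C$ such that no randomized algorithm decides, in time $O(n^{2-\epsilon})$, whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

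**Theorem 6 (Beyond the reach).** *Consider $H$ points listed in order along an arc of reach at least $1$, with consecutive arclength gaps in $[1/C,C]$ for a large constant $C$. Given a query within distance $c$ of one of them, we must find the nearest one with probability $2/3$. Let $\epsilon>0$.*

*(a) If $c<\sqrt2$, expected preprocessing time $O(d^4H^{1+\epsilon})$ and expected query time $O(dH^{c^2/2+\epsilon})$ suffice.*

*(b) If $c>\sqrt2$, the conjecture rules out preprocessing time $(dH)^{O(1)}$ together with query time $d^{O(1)}H^{1-\epsilon}$. This holds even if the nearest points of the whole curve are among the listed points.*

**Remark 7.** The exponent in Theorem 3(a) cannot be increased within Definition 1. Regard the Gaussian vectors of Algorithm 1, which are independent of the data, as part of the dictionary. Round the centers as in Appendix A.4, and let each candidate predict the midpoint of its response interval. On a regular model, with $\delta=\Lambda^{-2}$, Step 1 is then a search tree with $O(d\log^2(d\Lambda))$ bits per path and expected risk $O(1)$.

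Three limitations should be noted.

1. Theorem 3 concerns trees. It does not cover neighbor graphs, predictors that add contributions from many branches, or batch algorithms.
2. For ordered trees we prove the bound only when $u<q_\beta(u)$. This range includes near-linear size.
3. The factors $\Lambda^\epsilon$ hide large constants, and we make no claim about practical speed.

## 3. Analysis of the Search Problem

### 3.1 From separated points to hard models

The first step shows that any bounded separated set lies on a short curve of positive reach.

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. Let $N\ge2$, and let $p_0,\dots,p_{N+1}\in\mathbb R^k$ have norms at most $2$ and pairwise distances at least $2$. With $k'=\lceil C_1\log N\rceil$, there is a $C^\infty$ arc $\Gamma:[\frac12,N+\frac12]\to\mathbb R^k\times\mathbb R^{k'}$ such that:*

*(a) Its reach is at least $1$, $\|\Gamma\|\le C_1$, and $1/C_1\le\|\Gamma'\|\le C_1$.*

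*(b) $\Gamma(i)=(p_i,0)$ for $1\le i\le N$. The image of $[i-\frac14,i+\frac14]$ is a segment in $\{p_i\}\times\mathbb R^{k'}$, centered at $\Gamma(i)$, of half-length at least $3$.*

*(c) Outside these segments, the second component of $\Gamma$ has norm at least $3$.*

We apply the lemma to random points and place a Gaussian cloud near each of them. This leads to the following problem. Let $z_1,\dots,z_N\sim\mathcal N(0,I_k)$ be independent. On $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$ define
$$\nu_z=\mathcal N\bigl((\alpha z,0),\beta^2I_d\bigr),\qquad\bar\nu=\frac1N\sum_i\nu_{z_i},\qquad\mu=\mathbb E\,\nu_{z_1}.$$
The *success* of a tree is
$$\frac1N\sum_{i=1}^N\nu_{z_i}\bigl\{x:\ |g_v(x)-i|\le N^{\alpha^2}\text{ for some }v\in V(x)\bigr\}.$$

**Proposition 9.** *Let $0<\beta<1$, $u\ge0$ and $0\le q<q_\beta(u)$. There is $\epsilon>0$ such that the following holds for large $N$, uniformly in $k\le d$. For every dictionary with at most $2^{N^\epsilon}$ entries, with probability at least $1-e^{-N^\epsilon}$, a tree with at most $N^{1+u}$ nodes has success at most $N^{-\epsilon}$ whenever:*

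*(a) it is a search tree with $\sum_v\bar\nu(R_v)\le N^q$ or $\sum_v\mu(R_v)\le N^q$; or*

*(b) it is an ordered tree with budget $N^q$, and $u<q_\beta(u)$.*

The reason is that a short path can be tailored to only a few of the $z_i$. Before a query reaches a node tailored to its own point, it must cross one that is not. Isoperimetry then forces that node to attract many other queries.

### 3.2 From separated points to slice assignment

**Proposition 10.** *Let $0<\beta<1$, $0\le u\le\beta^2/\alpha^2$ and $1\le r<\sqrt2$. Let $\epsilon$ be small and $N$ large. Suppose that $P$ is $2$-separated, with cardinality and diameter at most $N$.*

*(a) Algorithm 1 builds $N^{1+u+O(\epsilon)}$ nodes, each with $O(\log N)$ centers and candidates, in expected time $d^4N^{1+u+O(\epsilon)}$.*

*(b) Every query takes expected time $dN^{q_\beta(u)+O(\epsilon)}$.*

*(c) Fix $x\in\mathbb R^d$ and $p\in P$. With probability at least $1/2$, either $p$ is reported, or some center $o$ satisfies*
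$$\|p-o\|>r\qquad\text{and}\qquad\angle(p-o,\,x-o)>\arcsin\beta. \tag{2}$$

Here the angle is defined to be $\pi$ if $x=o$, and the constants in $O(\epsilon)$ depend only on $\beta$. Condition (2) is impossible when $\|x-p\|\le\beta r$.

**Lemma 11.** *Assume (S1)–(S4) and $c+3\epsilon_0<1$, and let $x$ lie in the support of $X$. Every block containing $\hat h(x)$ passes, and only $O(1)$ blocks of each length pass.*

## 4. Conclusion

A multiscale structure can replace the scan in SVR. The slice width then enters the query time only logarithmically, but a power of the length-to-reach ratio is unavoidable for trees of near-linear size. The exact power is determined by the tube radius. It remains to treat ordered trees with $u\ge q_\beta(u)$, and data structures outside Definition 1.

## Appendix A. Proofs

We use two geometric facts. First, a closed set $A$ has reach at least $1$ if and only if
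$$\operatorname{dist}(b-a,\operatorname{Tan}(A,a))\le\tfrac12\|b-a\|^2\quad\text{for all }a,b\in A, \tag{3}$$
where $\operatorname{Tan}$ is the tangent cone (Federer, 1959, Theorem 4.18). For our curves this gives $\|\gamma''\|\le1$ and
$$|\langle W,\gamma(t')-\gamma(t)\rangle|\le\tfrac12\|W\|\,\|\gamma(t')-\gamma(t)\|^2\quad\text{if }W\perp\gamma'(t). \tag{4}$$
In particular, $\Pi_\gamma(\gamma(t)+W)=t$ when also $\|W\|<1$. Second, by Boissonnat, Lieutier and Wintraecken (2019, Theorem 1),
$$\|\gamma(t')-\gamma(t)\|\ge\tfrac2\pi\min(|t'-t|,\pi). \tag{5}$$

### A.1 Proof of Lemma 8

Choose unit vectors $U_0,\dots,U_{N+1}\in\mathbb R^{k'}$ with $|\langle U_i,U_j\rangle|\le1/12$ for $i\ne j$. Normalized random sign vectors have this property with positive probability. The Gram matrix of any four of them has spectrum in $[3/4,5/4]$.

Fix a smooth function $\vartheta$ equal to $0$ on $[0,\frac14]$ and to $\pi/2$ on $[\frac34,1]$, with $\vartheta'>0$ in between. For $0\le s\le1$ and a large absolute constant $K$, put
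$$\Gamma_0(i+s)=\sin(\pi s)\bigl(\cos\vartheta(s)\,U_i-\sin\vartheta(s)\,U_{i+1}\bigr),$$
$$\Gamma(i+s)=\bigl(\cos\vartheta(s)\,p_i+\sin\vartheta(s)\,p_{i+1},\ K\Gamma_0(i+s)\bigr).$$
For $|s|\le\frac14$ we have $\Gamma(i+s)=(p_i,K\sin(\pi s)U_i)$. Hence $\Gamma$ is smooth and (b) holds. Elsewhere $\|\Gamma_0\|\ge1/2$, which gives (c). We also have $\|\Gamma_0'\|^2\asymp\cos^2(\pi s)+\sin^2(\pi s)\vartheta'(s)^2\asymp1$ and $\|\Gamma_0''\|\lesssim1$.

It remains to check (3) for $a=\Gamma(s)$ and $b=\Gamma(s')$. It holds trivially if $\|b-a\|\ge2$. Fix an absolute $\delta_1>0$ such that $\|\Gamma_0(s')-\Gamma_0(s)\|\gtrsim|s'-s|$ whenever $|s'-s|\le\delta_1$.

*Case 1: $|s'-s|\le\delta_1$.* The left side of (3) is $O(K|s'-s|^2)$ by Taylor's formula, and the right side is $\gtrsim K^2|s'-s|^2$. Thus (3) holds for large $K$.

*Case 2: both parameters are within $\frac14$ of integers $i$ and $j$.* If $i=j$, the points lie on one segment. Otherwise $\|b-a\|\ge\|p_i-p_j\|\ge2$.

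*Case 3: $|s'-s|\ge\delta_1$, and one parameter is at distance at least $\frac14$ from $\mathbb Z$.* We claim that $\|\Gamma_0(s')-\Gamma_0(s)\|\gtrsim1$. At most four $U_i$ are involved, so we may assume that the $U_i$ are orthonormal.

The $i$th loop of $\Gamma_0$ then lies in the quadrant generated by $U_i$ and $-U_{i+1}$. Distinct quadrants meet only at $0$. Inside a loop, the polar angle and radius determine the parameter. Hence $\Gamma_0(s')\ne\Gamma_0(s)$. For $|s'-s|\le3$, the claim follows by compactness and invariance under integer shifts. For $|s'-s|>3$, the two vectors are orthogonal and one has norm at least $1/2$. Therefore $\|b-a\|\ge2$ for large $K$.

The same three cases show that $\Gamma$ is injective. ∎

### A.2 Proof of Proposition 9

**Part (a).** Choose $u'>u$ with $q':=q_\beta(u')>q$, and put $m=N^{2\epsilon}$. For an entry $e$ and $Z\sim\mathcal N(0,I_k)$, define
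$$h_e(z)=\nu_z(R_e),\qquad\theta_e=\min\{\theta:\mathbb P(h_e(Z)>\theta)\le m/N\},\qquad\bar h_e=\mathbb E\min(h_e(Z),\theta_e).$$
Then $\mathbb P(h_e(Z)\ge\theta_e)\ge m/N$, so $N\bar h_e\ge m\theta_e$. Call $i$ *exceptional* for $e$ if $h_e(z_i)>\theta_e$.

*Isoperimetry.* We claim that, uniformly in $e$,
$$\theta_e\le N^{-u'}+N^{1-q'+o(1)}\,\bar h_e. \tag{6}$$
This is clear if $h_e\equiv0$ or $h_e\equiv1$. Otherwise $0<h_e<1$. Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma for Gaussian shifts, $\Phi^{-1}\circ h_e$ is $(\alpha/\beta)$-Lipschitz.

Put $a=\sqrt{2\log N}$. The set $\{h_e\ge\theta_e\}$ has Gaussian measure at least $\Phi(-a)$. By Gaussian isoperimetry (Borell, 1975), its $r$-neighborhood has measure at least $\Phi(r-a)$. Hence, for all $r\ge0$,
$$\bar h_e\ge\Phi(r-a)\,\Phi\bigl(\Phi^{-1}(\theta_e)-\alpha r/\beta\bigr).$$
We may assume $\theta_e\ge\Phi(-a\sqrt{u'})$, since otherwise $\theta_e\le N^{-u'}$. Take $r=\beta(\beta-\alpha\sqrt{u'})a$ and $\kappa'=\alpha+\beta\sqrt{u'}$. Then $a-r=\alpha\kappa'a$ and $a\sqrt{u'}+\alpha r/\beta=\beta\kappa'a$. By log-concavity, $\Phi(y-\alpha r/\beta)/\Phi(y)$ is nondecreasing in $y$, so
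$$\frac{\bar h_e}{\theta_e}\ge\frac{\Phi(-\alpha\kappa'a)\,\Phi(-\beta\kappa'a)}{\Phi(-a\sqrt{u'})}\ge N^{u'-\kappa'^2-o(1)}=N^{q'-1-o(1)}.$$
This proves (6).

*Concentration.* If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(S>2\mathbb ES+m)\le e^{-m}$ and $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$. Put
$$s_{e,i}(z)=\nu_z\bigl(R_e\cap\{|g_e-i|\le N^{\alpha^2}\}\bigr).$$
We have $s_{e,i}\le h_e$ and $\sum_is_{e,i}\le3N^{\alpha^2}h_e$. Consider the following statements.

1. At most $3m$ indices are exceptional for $e$.
2. $\bar\nu(R_e)\ge\bar h_e/2$.
3. The sum of $s_{e,i}(z_i)$ over non-exceptional $i$ is at most $6N^{\alpha^2}\bar h_e+m\theta_e$.

They are trivial if $\theta_e=0$. Otherwise, apply the tail bounds to $\mathbf 1\{h_e(z_i)>\theta_e\}$, to $\min(h_e(z_i)/\theta_e,1)$, and to $s_{e,i}(z_i)\mathbf 1\{h_e(z_i)\le\theta_e\}/\theta_e$. All three statements hold for all entries, except with probability at most $3\cdot2^{N^\epsilon}e^{-m/8}\le e^{-N^\epsilon}$.

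*Charging.* On this event, consider any tree as in (a). Statement 2 and the inequality $\bar h_e\le\mu(R_e)$ give $\sum_v\bar h_v\le2N^q$ under either hypothesis.

Suppose that a query drawn from $\nu_{z_i}$ succeeds at $v$. If $i$ is not exceptional for $v$, this event is counted in statement 3. Otherwise, since no index is exceptional for the root, the path to $v$ contains a node $v'$ such that $i$ is exceptional for a child of $v'$ but not for $v'$. The query lies in $R_{v'}$, which has probability at most $\theta_{v'}$. Each $v'$ arises in this way for at most $6m$ indices. Thus
$$N\cdot\text{success}\le\sum_v\bigl(6N^{\alpha^2}\bar h_v+7m\theta_v\bigr).$$
By (6), the success is at most
$$12N^{q-\beta^2}+7N^{2\epsilon}\bigl(N^{u-u'}+N^{q-q'+o(1)}\bigr).$$
Since $q<q'\le\beta^2$, this is at most $N^{-\epsilon}$ for small $\epsilon$.

**Part (b).** We replace the budget by comparisons with a few sampled nodes. Enlarging the budget only helps, so assume $u<q<q'<q''<q_\beta(u)$.

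Given the points and an ordered tree with $S$ nodes, draw $m'=\lfloor SN^{-q'}\rfloor$ nodes independently and uniformly. Let $U$ be the set of their entries, and put
$$R_e^U=\{x:\ e\preceq_xe'\text{ for all }e'\in U\}.$$
These regions turn the ordered tree into a search tree. For fixed $x$, it visits the node of rank $j$ with probability $(1-(j-1)/S)^{m'}$. So it visits at most $1+S/(m'+1)\le2N^{q'}$ nodes on average. It visits all of the first $\lfloor N^q\rfloor$ nodes with probability at least $1-N^{q-q'}$. By Markov's inequality, some choice of $U$ has $\sum_v\mu(R_v^U)\le N^{q''}$ and loses at most $3N^{q-q'}$ in success.

The set $U$ depends on the points. We remove this dependence by a blowing-up argument, in the manner of Ahlswede, Gács and Körner (1976). Put $\lambda=q'-u$ and take $\epsilon\le\lambda/2$. Since $|U|\le N^{1-\lambda}$, there are at most $\exp(N^{1-\lambda/2})$ possible sets $U$. For each of them, part (a) with parameters $(u,q'')$, and with its own exponent $\epsilon_1\ge\epsilon$, holds for the dictionary $\{(R_e^U,g_e)\}$ on a set $\mathcal G_U$ of probability at least $1/2$.

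In a product of $N$ probability spaces, the Hamming distance to such a set is at least $\ell$ with probability at most $2e^{-\ell^2/N}$ (Talagrand, 1995, Proposition 2.1.1). Take $\ell=N^{1-\lambda/8}$. By a union bound, except with probability $e^{-N^\epsilon}$, the tuple $(z_i)$ is within distance $\ell$ of every $\mathcal G_U$.

Changing $\ell$ points leaves $\sum_v\mu(R_v^U)$ unchanged and changes the success by at most $\ell/N$. The original success is therefore at most $N^{-\epsilon_1}+N^{-\lambda/8}+3N^{q-q'}$, which is at most $N^{-\epsilon}$ for small $\epsilon$. ∎

### A.3 Proof of Theorem 3

Choose $\beta_1<\beta$, $u_1>u$ and $q_1>q$ with $q_1<q_{\beta_1}(u_1)$. For part (b), also require $u_1<q_{\beta_1}(u_1)$. Let $\alpha_1^2=1-\beta_1^2>1/2$. Set $\omega=\alpha_1^2$ in the general case and $\omega=1$ in the spherical case. The number
$$b^2:=(1-\omega)^2+\omega^2\beta_1^2/\alpha_1^2$$
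equals $\beta_1^2$ or $\beta_1^2/\alpha_1^2$ respectively, and is less than $c^2/2$ in both cases. Fix $\varrho\in(\sqrt2,2)$ and $c_1$ with $\varrho b<c_1<c$.

**The curve and the link.** Let $N=\lfloor\Lambda/C_1\rfloor$ and $k=d-k'$. Put $p_i=\varrho z_i/\sqrt k$, with independent $z_0,\dots,z_{N+1}\sim\mathcal N(0,I_k)$. For large $C$, the ratio $k/d$ is as close to $1$ as we wish. With probability at least $1-N^{-2}$, all $\|p_i\|$ and $\|p_i-p_j\|/\sqrt2$ are also as close to $\varrho$ as we wish. We work on this event, and use any fixed regular model outside it.

Let $\gamma$ be the arclength parametrization of the curve of Lemma 8. Define $f$ by $\gamma(t)=\Gamma(f(t))$, so that $f'\asymp1$. Draw $t$ uniformly.

**The displacement.** Put $\sigma=\omega\beta_1\varrho/(\alpha_1\sqrt k)\asymp d^{-1/2}$ and
$$\nu_i=\mathcal N\bigl((\omega p_i,0),\sigma^2I_d\bigr).$$
Up to one fixed dilation, these are the measures $\nu_{z_i}$ of Proposition 9 with parameter $\beta_1$. Under $\nu_i$, the root mean squared distance from $(p_i,0)$ is close to $\varrho b$. By Gaussian concentration, the disjoint balls $A_i=\overline B((p_i,0),c_1)$ satisfy $\nu_i(A_i)\ge1-N^{-3}$.

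Choose a smooth orthonormal normal frame $n_1(t),\dots,n_{d-1}(t)$ and a smooth function $0\le\lambda(t)\le(1-\omega)\max_i\|p_i\|$, such that $\lambda n_1=((\omega-1)p_i,0)$ on the $i$th segment. This is possible because the frame can be rotated between segments. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,c_1]$ and to $0$ beyond $(c+c_1)/2$. In frame coordinates, give $W$ the density proportional to
$$\chi(\|y\|)\,\frac1{2(d-1)}\sum_{j=1}^{d-1}\sum_\pm\varphi_\sigma\bigl(y\pm\lambda(t)e_j\bigr), \tag{7}$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_{d-1})$.

This density is invariant under signed permutations, so it is centered and isotropic. It is radial when $\omega=1$. The function (7) has total mass at most $1$, and mass at least $1/2$ on $\{\sigma\sqrt d/2\le\|y\|\le c_1\}$. The variance in each direction is therefore $\asymp1/d$, and the model is regular.

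**The reduction.** Points of $A_i$ project to the $i$th segment, so $|F-i|\le1/4$ on $A_i$. There the tube coordinates have Jacobian $1$. The density of $X$ is at least $\varphi_\sigma(y-\lambda e_1)/(2d\Lambda)$, while that of $\nu_i$ is at most $\varphi_\sigma(y-\lambda e_1)/\sigma$. Hence the law of $X$ satisfies
$$\rho_X\gtrsim d^{-3/2}\,\frac1N\sum_{i=1}^N\nu_i|_{A_i}. \tag{8}$$

Since $q_\beta(u)>0$, we have $u<1$. A tree as in part (a) thus has at most $N^{1+u_1}$ nodes, and its mean cost under $\frac1N\sum_i\nu_i$ is $O(d^{3/2}\Lambda^q+\Lambda^2N^{-3})\le N^{q_1}$ for small $\epsilon$. A tree as in part (b) has the same bound on its size and budget at most $N^{q_1}$.

By Proposition 9, the success of every such tree is at most $1/4$. The total probability of the excluded events is at most $1/\Lambda$. By (8), with probability $\gtrsim d^{-3/2}$ over $X$, every visited prediction is wrong by at least $N^{\alpha_1^2}-1/4$. The risk is therefore $\gtrsim d^{-3/2}N^{2\alpha_1^2}$. This exceeds $\Lambda$ for small $\epsilon$ and large $\Lambda$, because $2\alpha_1^2>1$. ∎

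### A.4 Proof of Proposition 10

**Part (a).** If $k$ points of $P$ lie in a ball of radius $r$, then
$$4k(k-1)\le\sum_{i,j}\|p_i-p_j\|^2\le2k^2r^2,$$
so $k\le2/(2-r^2)$. Each node thus has $O(M)=O(\log N)$ candidates. Moreover, $\Delta=N^{O(\epsilon)}$ and $\Delta^D=N^{1+u+O(\epsilon)}$.

With normalized weights, $-\sum_p\pi_p\xi(p,o)$ is the gradient of the convex function $o\mapsto\sum_p\pi_p\mathrm h(\|p-o\|)$, where $\mathrm h'(s)=\min(s,1)$. This gradient is $1$-Lipschitz, and a minimizer lies in the convex hull of $P_v$. The ellipsoid method finds a value within $\eta^4/8$ of the minimum in $O(d^2\log N)$ iterations, each of cost $O(d^2+d|P_v|)$. At the point found, the gradient has norm at most $\eta^2/2$. So (1) holds even after rounding to a grid of mesh $\eta^2/\sqrt d$.

Each weight multiplier has conditional mean at most $1$. By Markov's inequality, a given point is inherited by a given child with probability at most $e^{-(1-\epsilon)T}$. Hence
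$$\mathbb E\sum_v|P_v|\le N\sum_{k\le D}\bigl(\Delta e^{-(1-\epsilon)T}\bigr)^k=N^{1+u+O(\epsilon)}.$$
Each node computes at most $\Delta M$ centers, and the time bound follows.

**Part (b).** The unit vector $y_j$ is determined before $G_j$ is drawn. Given the parent, the statistic $\eta\sum_j\langle G_j,y_j\rangle$ is therefore $\mathcal N(0,2T)$. A child is entered with probability at most $e^{-(\kappa-\epsilon)^2T}$. Since $1+u-\kappa^2=q_\beta(u)$, the expected number of entered nodes is $N^{q_\beta(u)+O(\epsilon)}$. Each costs $O(\Delta Md)$ operations.

**Part (c).** Fix an entered node $v$ of depth less than $D$ with $p\in P_v$, and consider one child. Say that step $j$ *stops* if $\|p-o_j\|\le r$ or if $o_j$ satisfies (2). Call the child *good* if $x$ enters it and one of the following holds:

- some step stops;
- $p$ is inherited, and its share of the total weight grows by a factor of at least $e^{(1-3\epsilon)T}$.

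We show by a change of measure that
$$\mathbb P(\text{the child is good})\ge\tfrac12e^{-(1+u+\epsilon)T}. \tag{9}$$

Let $\phi=\arcsin\beta$ and $\psi=\arctan\sqrt u\le\phi$. Before $G_j$ is drawn, we choose a vector $b_j$ of norm $\sqrt{1+u}=1/\cos\psi\le1/\alpha$. If step $j$ stops, take $b_j$ in the direction $y_j$. Otherwise $\xi(p,o_j)$ is a unit vector within angle $\phi$ of $y_j$, and we take $b_j$ within angle $\psi$ of $\xi(p,o_j)$ and within angle $\phi-\psi$ of $y_j$. At every step,
$$\langle b_j,y_j\rangle\ge\frac{\cos(\phi-\psi)}{\cos\psi}=\kappa .$$
At steps that do not stop, also $\langle b_j,\xi(p,o_j)\rangle\ge1$.

Let $\mathbb Q$ be the law under which the vectors $G_j-\eta b_j$ are independent standard Gaussians. Under $\mathbb Q$:

- The query statistic is at least $2\kappa T+Z_1$.
- If no step stops, the log-weight of $p$ grows by at least $T+Z_2$.
- $\log(d\mathbb Q/d\mathbb P)=(1+u)T+Z_3$.

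Here $Z_1,Z_2,Z_3$ are centered martingale sums with variance $O(T)$.

We also control the total weight. By (1) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, its conditional $\mathbb Q$-mean after step $j$ is at most
$$\sum_{p'}\pi_{p'}e^{\eta^2\langle b_j,\xi(p',o_j)\rangle}\le\Bigl(1+\frac{2\eta^4}{\alpha^2}\Bigr)\sum_{p'}\pi_{p'}\le e^{\epsilon\eta^2/2}\sum_{p'}\pi_{p'} .$$
After $M$ steps the mean has grown by a factor of at most $e^{\epsilon T}$.

Since $T\to\infty$ with $N$, the inequalities of Markov and Chebyshev give an event of $\mathbb Q$-probability at least $1/2$ on which all $|Z_i|\le\epsilon T$ and the total weight grows by at most $e^{2\epsilon T}$. On this event the child is good and $d\mathbb P/d\mathbb Q\ge e^{-(1+u+\epsilon)T}$. This proves (9).

It follows that $v$ has no good child with probability at most $\exp(-e^{\epsilon T}/2)$. Follow good children from the root until some step stops. A good child is missing along the way with probability at most $D\exp(-e^{\epsilon T}/2)\le1/2$. Otherwise a stop must occur, because after $D$ levels without one the share of $p$ would be at least $e^{(1-3\epsilon)DT}/N>1$. At a stop, either $p$ is a candidate of an entered node or (2) holds. ∎

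### A.5 Proof of Lemma 11

Write $x=\gamma(t)+W$, $h=h_I$ and $a=\langle x-\gamma(t_h),\gamma'(t_h)\rangle$. If $\|x-\hat\mu_h\|\le1$, then (S2) shows that $|a|$ and $|\langle x-\hat\mu_h,\hat v_h\rangle|$ differ by at most $2C_0w$.

Suppose that $\hat h(x)\in I$. By (S3) and (S4), $|t-t_h|\le C_0w|I|\le\epsilon_0$, so $\|x-\hat\mu_h\|\le c+2\epsilon_0$. Also
$$|a|\le\|\gamma(t)-\gamma(t_h)\|+|\langle W,\gamma'(t_h)-\gamma'(t)\rangle|\le2C_0w|I| .$$
Hence $I$ passes.

Conversely, suppose that $I$ passes. Then $|a|\le6C_0w|I|$ and $\|x-\gamma(t_h)\|\le c':=c+3\epsilon_0$. Write $x-\gamma(t_h)=a\gamma'(t_h)+W'$ with $W'\perp\gamma'(t_h)$. The chord $z=\gamma(t)-\gamma(t_h)$ equals $a\gamma'(t_h)+W'-W$, so (4) gives
$$\|z\|^2\le|a|\,\|z\|+c'\|z\|^2 .$$
Thus $\|z\|\le|a|/(1-c')$. Since also $\|z\|\le c+c'<2$, inequality (5) yields $|t-t_h|\lesssim w|I|$. By (S3) and (S4), $|h_I-\hat h(x)|\lesssim|I|$. Only $O(1)$ blocks of a given length satisfy this. ∎

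### A.6 Proofs of the remaining results

**Theorem 4.** We may assume $u\le\beta^2/\alpha^2$. Top blocks have $w|I|\asymp1$, so by (S3) there are $O(\Lambda)$ of them. Color them by their position modulo a large constant. By (S3), representatives of one color are at least $\pi$ apart in arclength. By (5) and (S1), their centers are at least $2-2\epsilon_0$ apart.

Divide all coordinates by $1-\epsilon_0$, and build $\lceil\log_2(2/\delta)\rceil$ independent copies of Algorithm 1 for each color. Use $N\asymp\Lambda$, a parameter $\beta_1$ slightly larger than $\beta$, a radius $r$ close to $\sqrt2$, and a small multiple of $\epsilon$. The bounds on size and time follow from Proposition 10 and Lemma 11.

Let $p$ be the center $\hat\mu_{h_I}$ of the top block $I$ containing $\hat h(x)$. In the original coordinates, $\|p-\gamma(t)\|\le2\epsilon_0$. By Lemma 11, the answer is correct whenever $p$ is reported. It thus suffices to exclude (2).

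In the general case, (2) is impossible because $(c+2\epsilon_0)/(1-\epsilon_0)\le\beta_1r$.

In the spherical case, condition on the trees and on $t$. For each center $o$, concentration on the sphere gives
$$|\langle W,\gamma(t)-o\rangle|\le\epsilon_0\|\gamma(t)-o\|,$$
except with probability $2e^{-\epsilon_0^2(d-1)/2}$. There are $\Lambda^{O(1)}\log(1/\delta)$ centers, so this holds for all of them with probability at least $1-\delta/2$. A center with $\|p-o\|>(1-\epsilon_0)r$ then has
$$\angle(p-o,x-o)\le\arctan(c/r)+O(\epsilon_0).$$
This is less than $\arcsin\beta_1$, since $\arctan(c/\sqrt2)=\arcsin\beta$. ∎

**Corollary 5.** Let $t_h$ be the mean arclength of slice $h$, and let $\mu_h$ be its population center. Appendix A of Wu and Maggioni (2024) provides an event of probability $1-O(1/n)$, or $1-O(n^{-2})$ without noise, on which (S4) holds and every retained slice satisfies
$$\|\mu_h-\gamma(t_h)\|\lesssim w^2,\qquad\|\hat\mu_h-\mu_h\|\lesssim\sigma_\gamma,$$
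$$|\langle\hat\mu_h-\mu_h,\gamma'(t_h)\rangle|\lesssim w,\qquad\angle(\hat v_h,\gamma'(t_h))\lesssim w+w/B_X .$$
Here $\sigma_\gamma\le(d-1)^{-1/2}$ is the smallest normal standard deviation, $\Lambda/l\le w\lesssim\sigma_\gamma$, and $B_X$ bounds $\|X\|$. The curve has diameter at least $2$ by (5), and $\gamma(t)=\mathbb E[X\mid t]$, so $B_X\ge1$. This gives (S2), and (S1) for large $d$.

The proof of their slice-assignment lemma also provides, for each $h$, a parameter within $O(w)$ of $t_h$ whose link value is within $O(1)$ bin widths of the $h$th response interval. They prove as well that
$$|t-t'|\le C_f\max(|f(t)-f(t')|,\omega_f),\qquad|f(t)-f(t')|\le\frac{|t-t'|+2C_f\omega_f}{C_f'} ,$$
where $C_f\asymp C_f'$, the bin width is $w/C_f$, and $\omega_f\le w/C_f$. Together these give (S3).

Apply the general case of Theorem 4 with $\delta=n^{-3}$. On their event, the regression points and a test point all receive the same slices as under the scan, except with probability $n^{-2}$. Both estimators are bounded by $2\|f\|_\infty$. The additional risk therefore has the order of the failure term already absorbed in their bounds.

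Finally, $\Lambda\lesssim l\lesssim n$. The choice $u=(1-\alpha)/(1+\alpha)$ gives $q_\beta(u)=u<3-2\sqrt2<0.172$. The choice $u=\beta^2/\alpha^2$ gives $q_\beta(u)=0$ and $\Lambda^{1+u}=\Lambda^{2/(2-c^2)}$, which is at most $n$ when $\Lambda\le n^{1-c^2/2}$. ∎

**Theorem 6.** For (a), color the points by their index modulo a large constant. Each class is $2$-separated by (5). Apply two copies of Algorithm 1 to each class, with $u=0$, $\beta$ slightly above $c/\sqrt2$, and $\beta r\ge c$. Return the nearest reported point.

For (b), let $a_1,\dots,a_H\in\{0,1\}^m$, and put $a_0=a_{H+1}=0$. For a small $\epsilon_1>0$, choose unit vectors $E_i$ in dimension $O(\log H)$ with $|\langle E_i,E_j\rangle|\le\epsilon_1$ for $i\neq j$. With $\varrho^2=2/(1-\epsilon_1)$, the points
$$p_i=\Bigl(\varrho E_i,\ \frac{\epsilon_1a_i}{\sqrt m},\ \frac{\epsilon_1(\mathbf 1-a_i)}{\sqrt m}\Bigr)$$
satisfy the hypotheses of Lemma 8. List the points $\Gamma(1),\dots,\Gamma(H)$.

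For $b\in\{0,1\}^m$, let $x$ equal $-\epsilon_1b/\sqrt m$ in the second block of coordinates and zero elsewhere. For small $\epsilon_1$,
$$\|x-\Gamma(i)\|^2=\varrho^2+\epsilon_1^2\Bigl(1+\frac{\|b\|^2+2\langle a_i,b\rangle}m\Bigr)\le\min(c^2,4).$$
By Lemma 8(b) and (c), the nearest points of the curve are among the $\Gamma(i)$. They minimize $\langle a_i,b\rangle$.

We finish with the standard partition argument (see Rubinstein, 2018). Given two sets of $n$ vectors with $m=O(\log n)$, split the first into groups of size $H=n^\theta$. For a small fixed $\theta$, preprocessing all groups takes time $O(n^{3/2})$. Querying every group with every vector of the second set takes time $n^{2-\theta\epsilon+o(1)}$. If an orthogonal pair exists, one is found with probability at least $2/3$, which contradicts the conjecture. ∎

## References

- R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34, 1976.
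- A. Andoni, D. Croitoru and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.
- A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. *SODA*, 2017.
- A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. *SoCG*, 2016.
- M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
- A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
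- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- Ž. Kereta, T. Klock and V. Naumova. Nonlinear generalization of the monotone single index model. *Inf. Inference* 10, 2021.
- R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.
- R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.
- A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.
- T. L. Saidi and A. Kuchibhotla. Locally linear generalized single index regression. arXiv:2611.22011, 2026.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.
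- Y. Wu and M. Maggioni. Conditional regression for the Nonlinear Single-Variable Model. arXiv:2411.09686, 2024 (revised version).
- Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.
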